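\documentclass[11pt]{article}
\usepackage{fullpage,url}
\usepackage[numbers]{natbib}
\usepackage{amsthm,amsfonts,amsmath,amssymb}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\tv}[1]{\left\Vert #1\right\Vert_{\mathrm{TV}}}
\newcommand{\set}[1]{\left\{#1\right\}}
\newcommand{\Ber}{\operatorname{Ber}}
\newcommand{\Bin}{\operatorname{Bin}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\Gs}{G_{\mathrm{sym}}}
\newcommand{\Gb}{G_{\mathrm{Ber}}}

\title{On recovering the variational distance\\ from $k$-dimensional marginals}
\author{Claude}
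\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kontorovich showed that the total variation distances between the
one-dimensional marginals of two $n$-fold product measures determine the
distance between the products up to a factor of order $\sqrt n$, and no better.
We find the order of the optimal factor when the exact distances between all
marginals of dimension at most $k$ are given. For arbitrary product measures it
is $\sqrt{n/k}$, and identically distributed coordinates on three letters
already force this. When each coordinate pair is symmetric, meaning that an
involution of the alphabet exchanges its two distributions, the optimal factor
is $1+\Theta(\sqrt n/k)\,e^{-\Theta(k^2/n)}$ for all $1\le k<n$. Thus, in the
symmetric case, marginals of dimension of order $\sqrt n$ are necessary and
sufficient to determine the distance up to a constant. Finally, for products of
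Bernoulli distributions, the marginals of dimension at most two already
determine it up to a constant.
\end{abstract}

\section{Introduction}

The KL divergence and the Hellinger distance between two product measures are
functions of the corresponding distances between their factors. Total variation
is not, even approximately: Kontorovich \cite{K25} proved that the best upper
and lower bounds in terms of the one-dimensional marginal distances are a factor
of order $\sqrt n$ apart in the worst case. Any improvement must therefore use
more information. The next information in line consists of the distances between
the marginals on pairs of coordinates, on triples, and so on. In the language of
testing, we are told the optimal error for every set of at most $k$ out of $n$
independent observations, and we must predict the optimal error for all $n$.

We determine how far this information improves the estimates of \cite{K25}. The
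proof in that paper passes through two reductions, first to Bernoulli
distributions and then to symmetric ones. For $k=1$, restricting to either
binary alphabets or symmetric pairs leaves the gap at order $\sqrt n$. For
larger $k$, the general, symmetric and Bernoulli cases turn out to have three
different answers.

\paragraph{Notation.}
A \emph{family} is a sequence $(P_i,Q_i)_{i\in[n]}$, where
$[n]=\set{1,\dots,n}$ and $P_i,Q_i$ are distributions on a finite set
$\Omega_i$. It is \emph{homogeneous} if all $n$ pairs are the same. For
$S\subseteq[n]$, put $P_S=\bigotimes_{i\in S}P_i$,
$Q_S=\bigotimes_{i\in S}Q_i$, and
\[
\delta_S=\tv{P_S-Q_S}=\frac12\sum_\omega|P_S(\omega)-Q_S(\omega)|,
\qquad \delta_\emptyset=0,\qquad \Delta=\delta_{[n]}.
\]
Primes refer to a second family. The letters $c,C$ denote positive universal
constants that may change from line to line, and $a\asymp b$ means
$ca\le b\le Ca$.

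Two families are \emph{$k$-equivalent} if $\delta_S=\delta'_S$ whenever
$|S|\le k$. The \emph{gap} is
\[
G(n,k)=\sup\set{\Delta/\Delta' :
\text{the two families are $k$-equivalent and }\Delta'>0}.
\]
This is exactly the smallest worst-case ratio $\mathrm{UB}/\mathrm{LB}$ among
all estimates $\mathrm{LB}\le\Delta\le\mathrm{UB}$ that depend only on
$(\delta_S)_{|S|\le k}$, since the best such estimates are the infimum and
supremum of $\Delta$ over an equivalence class.

A pair $(P,Q)$ on $\Omega$ is \emph{symmetric} if $Q=P\circ\sigma$ for some
involution $\sigma$ of $\Omega$. These are the output laws of binary-input
symmetric channels; they include the erasure channel and the pairs
$(\Ber(p),\Ber(1-p))$ of \cite{K25}. We write $\Gs(n,k)$ for the gap when all
pairs in both families are symmetric, on finite alphabets of any size, and
$\Gb(n,k)$ for the gap when all alphabets in both families are $\set{0,1}$.

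There is an obvious estimate to beat. Theorem~1 of \cite{K25} states that
$\Delta\ge c_0\min\{1,(\sum_i\delta_{\{i\}}^2)^{1/2}\}$ for every family, where
$c_0>0$ is universal. Regarding blocks as single coordinates and using
subadditivity, we get, for every partition $S_1,\dots,S_m$ of $[n]$,
\begin{equation}\label{eq:block}
c_0\min\Big\{1,\Big(\sum_{j=1}^m\delta_{S_j}^2\Big)^{1/2}\Big\}
\;\le\;\Delta\;\le\;\min\Big\{1,\sum_{j=1}^m\delta_{S_j}\Big\}.
\end{equation}
Taking $\lceil n/k\rceil$ blocks of size at most $k$ gives
$G(n,k)\le C\sqrt{n/k}$. Our main result is that for symmetric families one can
do much better: marginals of dimension $k$ do the work of blocks of size $k^2$.

\begin{theorem}\label{thm:sym}
There are universal constants $c,C>0$ such that, for all $1\le k<n$,
\[
1+c\,\frac{\sqrt n}{k}\,e^{-16k^2/n}
\;\le\;\Gs(n,k)\;\le\;
1+C\,\frac{\sqrt n}{k}\,e^{-ck^2/n}.
\]
The lower bound holds even when both families are required to be homogeneous.
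\end{theorem}

In particular, $\Gs(n,k)\asymp1+\sqrt n/k$, and along any sequence with $k<n$
the gap tends to $1$ if and only if $k/\sqrt n\to\infty$. For $k\le\sqrt n$ the
optimal order is achieved by one explicit linear combination of the $\delta_S$;
see \eqref{eq:estimator}. Without symmetry, the block estimate cannot be
improved beyond a constant factor.

\begin{theorem}\label{thm:gen}
There is a universal constant $C$ such that, for all $1\le k\le n$,
\[
\sqrt{\frac n{2k}}\;\le\; G(n,k)\;\le\; C\sqrt{\frac nk}.
\]
If $n\le 2k$, then also $G(n,k)\ge1+(n-k)/(2k-1)$. Both lower bounds hold even
for homogeneous families on at most three letters.
\end{theorem}

Thus at $k=n/2$ the general gap is still at least $3/2$, whereas the symmetric
gap is $1+O(e^{-cn})$. In the example behind Theorem~\ref{thm:gen}, the second
family is the image of the first under the reduction to Bernoulli distributions
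of \cite[Lemma 2]{K25}. That reduction can therefore preserve every marginal
distance up to dimension $k$ and still lose a factor of order $\sqrt{n/k}$. The
third letter is necessary: although $\Gb(n,1)\asymp\sqrt n$ by \cite{K25}, the
Bernoulli gap collapses at $k=2$.

\begin{theorem}\label{thm:ber}
For all $n\ge2$, we have $\Gb(n,2)\le65$.
\end{theorem}

Arbitrary families recover the symmetric order if we may also exchange $P_i$
with $Q_i$ in some coordinates. For disjoint $A,B\subseteq[n]$, let
$\delta_{A,B}=\tv{P_A\otimes Q_B-Q_A\otimes P_B}$. Let $G_\times(n,k)$ be the
supremum of $\Delta/\Delta'$ over arbitrary families with $\Delta'>0$ and
$\delta_{A,B}=\delta'_{A,B}$ whenever $|A|+|B|\le k$.

\begin{corollary}\label{cor:cross}
For all $1\le k<n$, we have $G_\times(n,k)\asymp1+\sqrt n/k$.
\end{corollary}

\paragraph{Open problem.}
Our lower bound on $\Gs$ gives no control over the size of the alphabet. If the
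pairs are symmetric and have at most $q$ letters, is there a $k=k(q)$ for which
the gap is bounded uniformly in $n$? By Theorem~\ref{thm:gen}, the answer without
symmetry is negative for $q=3$.

\paragraph{Related work.}
The closest result is the case $k=1$, settled in \cite{K25}. That paper also
asked for a tractable constant-factor formula for the distance between Bernoulli
products. Such formulas were given by Smirnov \cite{S26} and, for arbitrary
products, by Avital, Kontorovich, Vershynin and Zou \cite{AKVZ26}, who also
reprove the bound used in \eqref{eq:block}. These formulas, like the
approximation algorithms of \cite{FGJW23,FLL24}, take the distributions
$P_i,Q_i$ as input. Our question is what the marginal \emph{distances}
determine. For $k\ge2$ we know of no earlier lower bound on the gap, and of no
upper bound of smaller order than the one implied by \eqref{eq:block}.

Theorem~\ref{thm:sym} is a counterpart of approximate inclusion--exclusion.
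Linial and Nisan \cite{LN90} showed that, for $k\le\sqrt n$, the probabilities of
intersections of at most $k$ out of $n$ events determine the probability of the
union up to a factor of order $n/k^2$. For larger $k$ the error decays
exponentially; see also Kahn, Linial and Samorodnitsky \cite{KLS96}. We borrow
their use of low-degree polynomials, but there are three differences. Our factor
is the square root of theirs. The quantity we need is the expectation of a
parity, which has no low-degree approximation on the whole cube. And our
examples must come from product measures, which extremal set systems need not do.

Several other ingredients have known sources. The function $\phi_i$ below is the
classical Hellinger transform, and is the Fourier transform of the measure by
which \cite{K26} encodes a pair. Lemma~\ref{lem:poly} is an approximation result
of a type known from \cite{BCWZ99,dW08,Sh20}; we include a proof for
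completeness. Taking the inverse Laplace transform of a Blaschke product, as in
Lemma~\ref{lem:kernel}, is a device from the theory of M\"untz polynomials, as
in Newman \cite{N76}. The integral formula for $\E|X|$ in Lemma~\ref{lem:levy}
is the one used by Haagerup \cite{H81}.

\section{Proofs}

We use without comment the data processing inequality, the resulting
monotonicity of $S\mapsto\delta_S$, and the subadditivity
$\delta_{A\cup B}\le\delta_A+\delta_B$. For $x,z\in\set{0,1}^n$, we write $|x|$
for the Hamming weight, $\dist(x,z)$ for the Hamming distance, and
$\chi_S(x)=(-1)^{\sum_{i\in S}x_i}$.

\subsection{A parity representation and Fej\'er polynomials}

Fix a symmetric family. On the letters with $P_i(\omega)Q_i(\omega)>0$, put
$\eta_i=\sqrt{P_iQ_i}$ and $\ell_i=\frac12\log(P_i/Q_i)$, and define, summing
over these letters only,
\[
\phi_i(t)=\sum_\omega\eta_i(\omega)e^{\ii t\ell_i(\omega)}
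=\sum_\omega\eta_i(\omega)\cos(t\ell_i(\omega)).
\]
The second equality holds because the involution preserves $\eta_i$ and negates
$\ell_i$. Hence $\phi_i$ is real and $|\phi_i(t)|\le\phi_i(0)\le1$.

Let $\mu$ be the probability measure on $[0,\infty)$ with density
$\frac2\pi(1+t^2)^{-1}$. Define a random $\xi\in\set{0,1}^n$ by first drawing
$t\sim\mu$ and then drawing independent bits with
$\P_t(\xi_i=1)=(1-\phi_i(t))/2$. The subscript $t$ denotes conditioning on $t$.
Put
\[
\lambda(t)=\E_t|\xi|=\frac12\sum_{i=1}^n(1-\phi_i(t)).
\]
For an integer $m\ge2$, let $\bar\delta(m)$ be the mean of $\delta_S$ when $S$
contains each $i\in[n]$ independently with probability $1/m$.

\begin{lemma}\label{lem:rep}
For a symmetric family, the following hold.
\begin{enumerate}
\item[(a)] $\E\chi_S(\xi)=1-\delta_S$ for all $S$. Hence two $k$-equivalent
symmetric families satisfy $\E g(\xi)=\E g(\xi')$ for every polynomial $g$ of
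degree at most $k$.
\item[(b)] $\frac12\int\min\set{1,\lambda}\dd\mu\le\P(\xi\ne0)\le\Delta$.
\item[(c)] $\bar\delta(m)\asymp\E\min\set{1,|\xi|/m}$.
\item[(d)] $c_0\min\set{1,\sqrt m\,\bar\delta(m)}\le\Delta
\le\min\set{1,m\,\bar\delta(m)}$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $\min\set{u,v}=\sqrt{uv}\,e^{-|\log(u/v)|/2}$ and
$e^{-|y|}=\int\cos(ty)\dd\mu(t)$. Therefore
\[
1-\delta_S=\sum_\omega\min\set{P_S(\omega),Q_S(\omega)}
=\int\prod_{i\in S}\phi_i(t)\dd\mu(t)=\E\chi_S(\xi).
\]
The $\chi_S$ with $|S|\le k$ span the polynomials of degree at most $k$ on the
cube, so (a) follows. Averaging over $S$ gives
$\bar\delta(m)=\E[1-(1-2/m)^{|\xi|}]$, with $0^0=1$. This implies (c). It also
gives $\P(\xi\ne0)=\bar\delta(2)\le\Delta$, and (b) follows from
$\P_t(\xi\ne0)\ge1-e^{-\lambda(t)}\ge\frac12\min\set{1,\lambda(t)}$.

For (d), place each coordinate in one of $m$ blocks uniformly and independently.
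The upper bound follows by averaging that of \eqref{eq:block}. The lower bound is
trivial if $\Delta\ge c_0$. Otherwise, \eqref{eq:block} and Cauchy--Schwarz give
$m^{-1/2}\sum_j\delta_{S_j}\le\Delta/c_0$ for every partition, and we average.
\end{proof}

For an integer $d\ge2$, let $F_d$ be the polynomial of degree $d-1$ defined by
\[
F_d(\sin^2\alpha)=\Big(\frac{\sin d\alpha}{d\sin\alpha}\Big)^2
=1-\frac2{d^2}\sum_{a,b=1}^d\sin^2((a-b)\alpha).
\]
For $y\in[0,1]$ it satisfies
\begin{equation}\label{eq:fejer}
0\le F_d(y)\le\min\set{1,\frac1{d^2y}},\qquad
c\min\set{1,d^2y}\le1-F_d(y)\le\min\set{1,d^2y}.
\end{equation}
The first pair of bounds is immediate. The last bound follows from
$|\sin j\alpha|\le|j||\sin\alpha|$ and $2d^{-2}\sum_{a,b}(a-b)^2=(d^2-1)/3$. The
lower bound on $1-F_d$ follows from the first pair if $d^2y\ge2$. If $d^2y<2$,
write $y=\sin^2\alpha$ with $\alpha\in[0,\pi/2]$. Then $d\alpha\le\pi/\sqrt2$,
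so each term obeys $\sin^2((a-b)\alpha)\ge c(a-b)^2y$.

\subsection{Proof of Theorem~\ref{thm:sym}: the upper bound}

Suppose first that $k\le\sqrt n$. Put
\[
\Gamma=\E\big[1-F_{k+1}(|\xi|/n)\big],\qquad
m=\max\set{2,\lceil n/(k+1)^2\rceil}\asymp n/k^2.
\]
The polynomial inside the expectation has degree $k$ and vanishes at $0$. By
Lemma~\ref{lem:rep}(a), $\Gamma$ is therefore a linear combination of the
$\delta_S$ with $|S|\le k$, with coefficients depending only on $n$, $k$ and
$|S|$. By \eqref{eq:fejer} and Lemma~\ref{lem:rep}(c), we have
$\Gamma\asymp\bar\delta(m)$. Now Lemma~\ref{lem:rep}(d) gives
\begin{equation}\label{eq:estimator}
c\min\set{1,\frac{\sqrt n}k\,\Gamma}\;\le\;\Delta\;\le\;
C\min\set{1,\frac n{k^2}\,\Gamma}.
\end{equation}
Since $\Gs(n,k)$ is nonincreasing in $k$, we conclude that
\begin{equation}\label{eq:coarse}
\Gs(n,k)\le C(1+\sqrt n/k)\qquad\text{for all }k.
\end{equation}
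This proves the upper bound whenever $k^2/n$ is below any fixed constant.

For larger $k$ we must approximate $1-\Delta=\E\chi_{[n]}(\xi)$ accurately. Put
\[
D(t)=\sum_{i=1}^n(1-|\phi_i(t)|)\le2\lambda(t).
\]
When $D(t)$ is large, the parity of $\xi$ is almost unbiased under $\P_t$. The
next lemma shows that the other values of $t$, outside a set of small measure,
place $\xi$ near one of relatively few points.

\begin{lemma}\label{lem:centers}
Consider a symmetric family with $\Delta>0$ and an integer $m\ge1$, and put
$T=3^m/(100\Delta)$. There is a set $Z\subseteq\set{0,1}^n$ with $|Z|\le3^m$
such that, for every $t\in[0,T]$ with $D(t)\le2m$, some $z\in Z$ satisfies
$\E_t\dist(\xi,z)\le31m$.
\end{lemma}

\begin{proof}
We may assume that $\mathcal T=\set{t\in[0,T]:D(t)\le2m}$ is nonempty. Put
$U=1/(100\Delta)$. We claim that
\begin{equation}\label{eq:slow}
\lambda(u)\le5m,\qquad 0\le u\le U.
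\end{equation}

Suppose that $U\le2$. From $\sum_\omega\eta_i\cosh\ell_i\le1$ we get
$\frac12\sum_\omega\eta_i\ell_i^2\le1-\phi_i(0)$, and hence
$1-\phi_i(u)\le(1+u^2)(1-\phi_i(0))$. For $t\in\mathcal T$, we have
$\sum_i(1-\phi_i(0))\le D(t)\le2m$. This gives \eqref{eq:slow}.

Suppose that $U>2$. By Lemma~\ref{lem:rep}(b), $\mu\set{\lambda\ge1}\le2\Delta$.
The density of $\mu$ on $[0,2U]$ is at least $1/(4\pi U^2)$, so
$\set{\lambda\ge1}\cap[0,2U]$ has Lebesgue measure at most $8\pi U^2\Delta<U/2$.
For each $u\in[0,U]$ there is thus an $s\in[0,U]$ with $\lambda(s)<1$ and
$\lambda(s+u)<1$. The inequality $1-\cos(a-b)\le2(1-\cos a)+2(1-\cos b)$,
together with $\phi_i(0)\le1$, yields
$\lambda(u)\le2\lambda(s+u)+2\lambda(s)\le4$. This proves \eqref{eq:slow}.

Divide $[0,T]$ into $3^m$ intervals of length $U$. In each interval that meets
$\mathcal T$, choose one $s\in\mathcal T$, and put into $Z$ the point $z$ with
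$z_i=\mathbf 1\set{\phi_i(s)<0}$. If $t\in\mathcal T$ lies in the same interval,
then Cauchy--Schwarz gives
\[
\sum_i(\phi_i(t)-\phi_i(s))^2
\le\sum_i\sum_\omega\eta_i\big|e^{\ii t\ell_i}-e^{\ii s\ell_i}\big|^2
\le4\lambda(|t-s|)\le20m.
\]
Any index with $\mathbf 1\set{\phi_i(t)<0}\ne z_i$ satisfies
\[
1-|\phi_i(s)|+(\phi_i(t)-\phi_i(s))^2\ge1-|\phi_i(s)|+\phi_i(s)^2\ge\tfrac34,
\]
so there are at most $\frac43(2m+20m)\le30m$ such indices. Every other index has
$\P_t(\xi_i\ne z_i)=(1-|\phi_i(t)|)/2$, and these probabilities sum to at most
$m$.
\end{proof}

Now take two $k$-equivalent symmetric families with $\Delta,\Delta'>0$, and an
integer $m\ge1$. Let $Z_*=Z\cup Z'\cup\set0$, where $Z$ and $Z'$ come from
Lemma~\ref{lem:centers}, so that $|Z_*|\le9^m$. For $S\subseteq[n]$, let
$I_S(x)=1$ if $x$ differs from some $z\in Z_*$ in at most $50m$ of the
coordinates in $S$, and let $I_S(x)=0$ otherwise. Put
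\[
I=2^{-n}\sum_{S\subseteq[n]}I_S,\qquad f=\chi_{[n]}\,I.
\]
Then $0\le I\le1$, and $I=1$ within distance $50m$ of $Z_*$.

\smallskip\noindent\emph{Step 1: $f$ may replace the parity.}
Let $\mathcal E(t)=|\E_t[\chi_{[n]}(\xi)-f(\xi)]|$. We show that
$\mathcal E(t)\le e^{-m}\min\set{1,\lambda(t)}$ on $[0,T]$, in three cases.
\begin{itemize}
\item If $\lambda(t)<1$, then $0\in Z_*$ and a union bound give
\[
\mathcal E(t)\le\P_t(|\xi|>50m)\le\frac{\lambda(t)^{50m+1}}{(50m+1)!}
\le e^{-m}\lambda(t).
\]
\item If $\lambda(t)\ge1$ and $D(t)\le2m$, take $z$ from
Lemma~\ref{lem:centers}. Then
\[
\mathcal E(t)\le\P_t(\dist(\xi,z)>50m)\le2^{-50m}\,\E_t2^{\dist(\xi,z)}
\le2^{-50m}e^{31m}\le e^{-m}.
\]
\item If $\lambda(t)\ge1$ and $D(t)>2m$, we use the fact that $I_S$ does not
depend on the coordinates outside $S$. By independence under $\P_t$,
\[
\mathcal E(t)\le2^{-n}\sum_S\prod_{i\notin S}|\phi_i(t)|
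=\prod_{i=1}^n\frac{1+|\phi_i(t)|}2\le e^{-D(t)/2}\le e^{-m}.
\]
\end{itemize}
Moreover, $\mathcal E\le1$ everywhere and
$\mu((T,\infty))\le1/T\le100e^{-m}\Delta$. Integrating and using
Lemma~\ref{lem:rep}(b), we obtain
\begin{equation}\label{eq:replace}
|1-\Delta-\E f(\xi)|\le102\,e^{-m}\Delta.
\end{equation}
The same holds for the primed family, with the same $f$.

\smallskip\noindent\emph{Step 2: $f$ is close to a polynomial of low degree.}
If $x$ is at distance more than $200m$ from $Z_*$, then Hoeffding's inequality
$\P(\Bin(d,\frac12)\le d/4)\le e^{-d/8}$ gives
$I(x)\le9^me^{-25m}\le e^{-22m}$. Assign every other $x$ to one nearest point of
$Z_*$. This writes $f=f_\infty+\sum_{z\in Z_*}f_z$, where
$|f_\infty|\le e^{-22m}$, $|f_z|\le1$, and $f_z$ vanishes outside the ball of
radius $200m$ about $z$. Apply Lemma~\ref{lem:poly} to each $f_z$ and add the
results. We obtain a polynomial $g$ of degree at most $C_1\sqrt{nm}$, with
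$C_1\ge1$ universal, such that
\[
\max_x|f(x)-g(x)|\le e^{-22m}+9^me^{-200m}\le e^{-m}.
\]

\smallskip\noindent\emph{Step 3: conclusion.}
By \eqref{eq:coarse} we may assume $k^2\ge C_1^2n$. Choose
$m=\lfloor k^2/(C_1^2n)\rfloor$. Then $\deg g\le k$, so $\E g(\xi)=\E g(\xi')$.
By Lemma~\ref{lem:rep}(b),
\[
|\E(f-g)(\xi)-(f-g)(0)|\le2e^{-m}\P(\xi\ne0)\le2e^{-m}\Delta,
\]
and likewise for $\xi'$. Together with \eqref{eq:replace}, this gives
$|\Delta-\Delta'|\le104\,e^{-m}(\Delta+\Delta')$. Since $\Delta\le C\Delta'$ by
\eqref{eq:coarse},
\[
\frac\Delta{\Delta'}\le1+Ce^{-m}\le1+C\frac{\sqrt n}ke^{-ck^2/n},
\]
where the prefactor is obtained by decreasing the constant in the exponent. \qed

\subsection{Proof of Theorem~\ref{thm:sym}: the lower bound}

For weak observations, the distance between $j$-fold products is approximately
proportional to the mean absolute value of a $j$-step random walk. A rare letter
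that reveals the hypothesis adds a term linear in $j$. Our plan is to deform the
walk so as to cancel this term exactly for $j\le k$. We first show that a
construction for walks gives exactly $k$-equivalent families on finite alphabets.

For a law $\Lambda$ on $\R$, write $M_j(\Lambda)=\E|Y_1+\dots+Y_j|$, where the
$Y_i\sim\Lambda$ are independent.

\begin{lemma}\label{lem:discrete}
Let $\Lambda,\Lambda'$ be laws on $\R$, symmetric about $0$ and with finite first
moments, and let $\Lambda'$ have an everywhere positive density. Suppose that
$a\ge0$ and $M_j(\Lambda)+aj=M_j(\Lambda')$ for all $j\in[k]$. Then, for $n>k$,
\[
\Gs(n,k)\ge\frac{M_n(\Lambda)+an}{M_n(\Lambda')},
\]
even when both families are required to be homogeneous.
\end{lemma}

\begin{proof}
For small $h>0$, let $[x]_h=\sgn(x)\min\set{h\lfloor|x|/h\rfloor,1/h}$. This map
is odd and has finite range. Also $|[x]_h|\le\min\set{|x|,1/h}$, and
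$[x]_h\to x$ as $h\to0$. Let $\Lambda^h$ be the image of $\Lambda$ under it. On
the range, with two letters $\pm\infty$ adjoined, define a symmetric pair by
\[
P(x)=(1-ah)(1+hx)\Lambda^h(x),\qquad P(+\infty)=ah,\qquad P(-\infty)=0,\qquad
Q(\omega)=P(-\omega).
\]
Put $V_j^h(\Lambda,a)=h^{-1}\tv{P^{\otimes j}-Q^{\otimes j}}$. Then
\[
V_j^h(\Lambda,a)=\frac{1-(1-ah)^j}h+(1-ah)^j\,
\E\,\frac1{2h}\Big|\prod_{i=1}^j(1+h[Y_i]_h)-\prod_{i=1}^j(1-h[Y_i]_h)\Big|.
\]
The integrand is at most $2^j\sum_i|Y_i|$ and tends to $|\sum_iY_i|$. It
therefore converges in $L^1$, and
\begin{equation}\label{eq:limit}
\lim_{h\to0}V_j^h(\Lambda,a)=M_j(\Lambda)+aj .
\end{equation}

To obtain exact equality at positive $h$, we perturb $\Lambda'$. Let
$f_j(x)=j\,\E|x+Y'_1+\dots+Y'_{j-1}|$, with independent $Y_i'\sim\Lambda'$. The
even continuous functions $1,f_1,\dots,f_k$ are linearly independent in
$L^1(\Lambda')$. Indeed, a relation $b_0+\sum_jb_jf_j=0$ would hold everywhere,
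because the density is positive. Taking two distributional derivatives and then
the Fourier transform gives $\sum_j2jb_j\widehat{\Lambda'}(t)^{j-1}=0$. The
characteristic function $\widehat{\Lambda'}$ is continuous and nonconstant, so it
takes infinitely many values, and all the $b_j$ vanish.

It follows that $g\mapsto\int g\cdot(1,f_1,\dots,f_k)\dd\Lambda'$ maps the
bounded even functions onto $\R^{k+1}$; otherwise some nontrivial combination
of $1,f_1,\dots,f_k$ would be orthogonal to its own sign. Choose bounded even
$g_1,\dots,g_k$ with $\int g_r\dd\Lambda'=0$ and
$\int g_rf_j\dd\Lambda'=\mathbf 1\set{r=j}$. For small $y\in\R^k$, the measure
$\Lambda'_y=(1+\sum_ry_rg_r)\Lambda'$ is a symmetric probability law with
$\Lambda'_y\le2\Lambda'$. Each $M_j(\Lambda_y')$ is a polynomial in $y$, and
\[
M_j(\Lambda'_y)=M_j(\Lambda')+y_j+O(\|y\|_2^2),\qquad j\in[k].
\]
Each $V_j^h(\Lambda'_y,0)$ is continuous in $y$. Since $\Lambda'_y\le2\Lambda'$,
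it converges to $M_j(\Lambda'_y)$ uniformly in $y$ as $h\to0$.

Fix a small $\rho>0$. By \eqref{eq:limit} and the hypothesis, for all
sufficiently small $h$ the continuous map
\[
y\longmapsto\big(y_j-V_j^h(\Lambda'_y,0)+V_j^h(\Lambda,a)\big)_{j\in[k]}
\]
sends the ball $\set{\|y\|_2\le\rho}$ into itself. By Brouwer's theorem it has a
fixed point $y$. The homogeneous families built from $(\Lambda,a)$ and
$(\Lambda'_y,0)$ are then $k$-equivalent, and their ratio $\Delta/\Delta'$ equals
$V_n^h(\Lambda,a)/V_n^h(\Lambda'_y,0)$. Let $h\to0$ and then $\rho\to0$.
\end{proof}

Our two walks will be L\'evy processes observed at the times $\tau_j=j/k^2$. This
time scale is chosen because $\sum_{j\le k}\tau_j\le1$, which keeps the rational
function
\begin{equation}\label{eq:R}
R(z)=\Big(\frac z{1+z}\Big)^{10}\prod_{j=1}^k\frac{z-\tau_j}{z+\tau_j}
\end{equation}
under control uniformly in $k$. Precisely, Lemma~\ref{lem:kernel} provides a
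smooth $w:[0,\infty)\to\R$ with
\begin{equation}\label{eq:w}
\int_0^\infty e^{-\tau v}w(v)\dd v=1-R(\tau)\quad(\tau>0),\qquad
|w^{(r)}(v)|\le\frac C{(1+v)^5}\quad(0\le r\le4),
\end{equation}
where $C$ does not depend on $k$.

\begin{lemma}\label{lem:levy}
There is a universal $b>0$ such that, for every $k\ge1$, there are symmetric
L\'evy processes $X,X'$ of finite variance satisfying
\[
\E|X_\tau|+b\tau=\E|X'_\tau|+b\tau R(\tau),\qquad\tau>0.
\]
Moreover, $X'_\tau$ has variance $3\tau$ and an everywhere positive density.
\end{lemma}

\begin{proof}
Let $\nu(x)=\frac2\pi(1+x^2)^{-2}$ and
\[
\psi_0(t)=t^2+\int_\R(1-\cos tx)\nu(x)\dd x=t^2+1-(1+|t|)e^{-|t|}.
\]
Let $X'$ be the process with $\E e^{\ii tX'_\tau}=e^{-\tau\psi_0(t)}$. It is the
sum of a Brownian motion and an independent compound Poisson process, so
$X'_\tau$ has a positive density. Its variance is $\tau\psi_0''(0)=3\tau$. On
$[0,\infty)$, the function $\psi_0$ is smooth and strictly increasing, with
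$\psi_0(s)\ge s^2$, $0\le\psi_0'(s)\le3s$, and bounded derivatives of each order
at least two. Here and below, derivatives at $0$ are one-sided.

We obtain $X$ by changing the frequency variable. For a small $\eps>0$, put
\[
W(s)=w(\psi_0(s)),\qquad \theta(s)=\frac s{1-\eps sW(s)},\qquad s\ge0.
\]
In the following estimates $0\le r\le4$, the number $\eps$ is below a universal
threshold, and all constants are independent of $k$ and $\eps$. By \eqref{eq:w}
and the chain rule, $|W^{(r)}(s)|\le C(1+s)^{-6}$. Hence the $r$th derivative of
\[
\theta(s)-s=\frac{\eps s^2W(s)}{1-\eps sW(s)}
\]
is at most $C\eps(1+s)^{-4}$ in absolute value. So $\theta$ is an increasing
bijection of $[0,\infty)$ with $\frac12\le\theta'\le2$, and the derivatives of
$\theta^{-1}$ of orders $1$ to $4$ are bounded. Writing
$\theta^{-1}(t)=t+\beta(t)$, we have
$\beta=-(\theta-\mathrm{id})\circ\theta^{-1}$, and therefore
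$|\beta^{(r)}(t)|\le C\eps(1+t)^{-4}$.

Define $\psi_1(t)=\psi_0(\theta^{-1}(|t|))$ and $H=\psi_1-\psi_0$. For $t\ge0$,
\[
H(t)=\beta(t)\int_0^1\psi_0'(t+y\beta(t))\dd y,
\]
so $|H^{(r)}(t)|\le C\eps(1+t)^{-3}$ and $H(0)=H'(0)=0$. Four integrations by
parts give, for $x\ne0$,
\[
\widehat H(x):=\frac1\pi\int_0^\infty H(t)\cos(tx)\dd t
=\frac1{\pi x^4}\Big(H'''(0)+\int_0^\infty H^{(4)}(t)\cos(tx)\dd t\Big).
\]
Thus $|\widehat H(x)|\le C\eps\min\set{1,x^{-4}}$, and we can fix a universal
$\eps>0$ for which $|\widehat H|\le\nu$. By Fourier inversion and $H(0)=0$,
\[
\psi_1(t)=t^2+\int_\R(1-\cos tx)\big(\nu(x)-\widehat H(x)\big)\dd x.
\]
Since $0\le\nu-\widehat H\le2\nu$, there is a symmetric L\'evy process $X$ of
finite variance with $\E e^{\ii tX_\tau}=e^{-\tau\psi_1(t)}$.

It remains to compare first moments. From
$|x|=\frac2\pi\int_0^\infty(1-\cos tx)t^{-2}\dd t$ and Tonelli's theorem,
\[
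\E|X_\tau|=\frac2\pi\int_0^\infty\frac{1-e^{-\tau\psi_1(t)}}{t^2}\dd t
=\frac{2\tau}\pi\int_0^\infty\frac{e^{-\tau v}}{\psi_1^{-1}(v)}\dd v,
\]
where the inverse is taken on $[0,\infty)$. The same formula holds for $X'$ with
$\psi_0$. Since $\psi_1^{-1}=\theta\circ\psi_0^{-1}$, the definition of $\theta$
says precisely that
\[
\frac1{\psi_1^{-1}(v)}=\frac1{\psi_0^{-1}(v)}-\eps w(v).
\]
By \eqref{eq:w}, $\E|X_\tau|=\E|X'_\tau|-b\tau(1-R(\tau))$ with $b=2\eps/\pi$.
\end{proof}

Let $\Lambda$ and $\Lambda'$ be the laws of $X_{1/k^2}$ and $X'_{1/k^2}$, and let
$a=b/k^2$. Since $R(\tau_j)=0$ for $j\in[k]$, Lemma~\ref{lem:discrete} applies.
With $\tau=n/k^2$, we have $R(\tau)>0$ and $\E|X_\tau'|\le\sqrt{3\tau}$, so
\[
\Gs(n,k)\ge1+\frac{b\tau R(\tau)}{\E|X'_\tau|}
\ge1+\frac b{\sqrt3}\cdot\frac{\sqrt n}k
\Big(1+\frac{k^2}n\Big)^{-10}\prod_{j=1}^k\frac{n-j}{n+j}.
\]
If $k\le n/2$, then $\frac{n+j}{n-j}\le e^{4j/n}$ for $j\le k$, so the product is
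at least $e^{-4k^2/n}$. If $n/2<k<n$, the product is at least
$\binom{2n-1}n^{-1}\ge4^{-n}\ge e^{-6k^2/n}$. Finally,
$(1+k^2/n)^{-10}\ge e^{-10k^2/n}$. \qed

\subsection{Proof of Theorem~\ref{thm:gen}}

The upper bound was derived from \eqref{eq:block}. For the lower bounds, let
$\rho=1/(2k)$, let $h>0$ be small, and define distributions on $\set{0,1,2}$ by
\[
P=(1-\rho,\ \rho,\ 0),\qquad
Q=\big((1-\rho)(1-h),\ \rho(1-h)^{1-k},\ Q(2)\big).
\]
The remaining mass $Q(2)=h/2+O(h^2)$ is positive. Merging the letters $1$ and $2$
gives
\[
P'=\Ber(\rho),\qquad Q'=\Ber\big(\rho(1+(2k-1)h)\big).
\]
We use the two homogeneous families with these pairs.

A word that contains a $2$ has probability zero under $P^{\otimes j}$. A word of
length $j$ with $N$ ones and no $2$ has likelihood ratio
$Q^{\otimes j}/P^{\otimes j}=(1-h)^{j-kN}$. Thus, for $j\le k$, the all-zero word
is the only one with $P^{\otimes j}>Q^{\otimes j}$. The same is true for
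$(P',Q')$, because $Q'(0)=Q(0)$ and $Q'(1)\ge Q(1)$. Both $j$-fold distances
therefore equal $(1-\rho)^j(1-(1-h)^j)$, and the families are $k$-equivalent.

Now let $N\sim\Bin(n,\rho)$. Writing each distance as the expectation, under its
first measure, of the positive part of one minus the likelihood ratio, we get
\[
\lim_{h\to0}\frac\Delta h=\E(n-kN)_+,\qquad
\lim_{h\to0}\frac{\Delta'}h=\E(n-2kN)_+.
\]
The first limit is at least $\E(n-kN)=n/2$. The variable $n-2kN$ is centered and
has variance at most $2kn$, so the second limit is at most $\frac12\sqrt{2kn}$.
Their ratio is at least $\sqrt{n/(2k)}$. If $n\le2k$, the ratio is exactly
\[
\frac{n\,\P(N=0)+(n-k)\,\P(N=1)}{n\,\P(N=0)}=1+\frac{n-k}{2k-1},
\]
which is the second lower bound. \qed

\subsection{Proof of Theorem~\ref{thm:ber}}

Let $(\Ber(p_i),\Ber(q_i))_{i\in[n]}$ and $(\Ber(p'_i),\Ber(q'_i))_{i\in[n]}$ be
$2$-equivalent, and write $\delta_i=\delta_{\{i\}}$. Discard the coordinates with
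$\delta_i=0$. Put $u_i=(p_i+q_i)/2$ and $s_i=\min\set{u_i,1-u_i}$, and define
$u'_i,s'_i$ in the same way. Exchanging the two letters in a coordinate of either
family affects neither the distances nor $s_i,s_i'$.

We first show that $s_i'\le4s_i$ outside a set of small total weight. Label the
letters so that $p_i>q_i$ and $p'_i>q'_i$. The likelihood ratio on two
coordinates is then monotone, so $\delta_{\{i,j\}}$ is attained at one of the
four nontrivial increasing events in $\set{0,1}^2$. (Parameters equal to $0$ or
$1$ are covered by continuity.) Using $p_ip_j-q_iq_j=\delta_iu_j+\delta_ju_i$, we
find that
\begin{equation}\label{eq:pair}
\delta_i+\delta_j-\delta_{\{i,j\}}=
\min\set{\delta_i,\ \delta_j,\ \delta_iu_j+\delta_ju_i,\
\delta_i(1-u_j)+\delta_j(1-u_i)}.
\end{equation}
By $2$-equivalence, this also holds with $u'$ in place of $u$.

Let $\delta_*=\max_i\delta_i$. Group the coordinates according to which interval
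$(2^{-l-1}\delta_*,2^{-l}\delta_*]$ contains $\delta_i$ and whether
$u_i\le\frac12$. From each nonempty group choose one coordinate with the smallest
$s_i$, and let $L$ be the set of chosen coordinates. Then
\begin{equation}\label{eq:L}
\delta_L\le2\sum_{l\ge0}2^{-l}\delta_*=4\delta_*\le4\Delta'.
\end{equation}
Let $i\notin L$, and let $j\in L$ be in the same group, say with
$\delta_i,\delta_j\in(d,2d]$. The minimum in \eqref{eq:pair} is at most
$2d(s_i+s_j)\le4ds_i$, and its primed version is at least $ds'_i$. Hence
\begin{equation}\label{eq:s}
s'_i\le4s_i,\qquad i\notin L.
\end{equation}

Let $K=\set{i\notin L:s_i\le\frac32\delta_i}$. For $i\in K$ we have
$s'_i\le6\delta_i$, so the affinity $b_i=\sum_\omega\sqrt{P'_i(\omega)Q'_i(\omega)}$
satisfies
\[
1-b_i\ge\frac12\Big(\sqrt{s'_i+\delta_i/2}-\sqrt{s'_i-\delta_i/2}\Big)^2
\ge\frac{\delta_i^2}{8s'_i}\ge\frac{\delta_i}{48}.
\]
Since $\min\set{x,y}\le\sqrt{xy}$ and $1-e^{-x}\ge x/(1+x)$ for $x,y\ge0$,
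\begin{equation}\label{eq:K}
\Delta'\ge1-\prod_{i\in K}b_i\ge\frac1{49}\min\Big\{1,\sum_{i\in K}\delta_i\Big\}
\ge\frac{\delta_K}{49}.
\end{equation}

Let $J$ be the set of remaining coordinates, where $s_i>\frac32\delta_i$. Label
the letters anew so that $u_i=s_i$ and $u'_i=s'_i$. Split $J$ into $J_+$ and
$J_-$ according to whether $p'_i-q'_i$ equals $p_i-q_i$ or its negative. Put
$r^l_i=q_i+\frac l6(p_i-q_i)$ for $0\le l\le6$, so that
$\frac23s_i\le r_i^l\le\frac43s_i\le\frac23$ for $i\in J$. By \eqref{eq:s}, for
$0\le l\le5$ the affine map
\[
x\longmapsto\frac{r^l_i+r^{l+1}_i}2+\frac{x-s'_i}6
\]
sends $[0,1]$ into $[0,1]$. It is therefore the action of a Markov kernel on
Bernoulli parameters. It sends $(p'_i,q'_i)$ to $(r_i^{l+1},r_i^l)$ for every
$i\in J_+$, and to $(r_i^l,r_i^{l+1})$ for every $i\in J_-$. Data processing and
the triangle inequality give
\[
\delta_{J_\pm}\le\sum_{l=0}^5
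\Big\Vert\bigotimes_{i\in J_\pm}\Ber(r_i^{l+1})
-\bigotimes_{i\in J_\pm}\Ber(r_i^l)\Big\Vert_{\mathrm{TV}}\le6\Delta'.
\]
Together with \eqref{eq:L} and \eqref{eq:K}, this yields
$\Delta\le(4+49+6+6)\Delta'=65\Delta'$. \qed

\subsection{Proof of Corollary~\ref{cor:cross}}

A symmetric family has $\delta_{A,B}=\delta_{A\cup B}$, so $G_\times\ge\Gs$.
Conversely, given any family, define symmetric pairs on $\Omega_i\times\set{0,1}$
by
\[
\tilde P_i(\omega,0)=\tilde Q_i(\omega,1)=\tfrac12P_i(\omega),\qquad
\tilde P_i(\omega,1)=\tilde Q_i(\omega,0)=\tfrac12Q_i(\omega).
\]
Their distances are
$\tilde\delta_S=2^{-|S|}\sum_{B\subseteq S}\delta_{S\setminus B,B}$. So two
families as in the definition of $G_\times(n,k)$ give rise to $k$-equivalent
symmetric families. Both $\delta_{A,B}$ and $\delta_{A\cup B}$ lie between
$\max\set{\delta_A,\delta_B}$ and $\delta_A+\delta_B$, whence
$\Delta/2\le\tilde\Delta\le2\Delta$. Thus $G_\times\le4\Gs$, and
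Theorem~\ref{thm:sym} completes the proof. \qed

\appendix
\section{Auxiliary lemmas}

\begin{lemma}\label{lem:poly}
Let $r\ge1$ be an integer, and let $f:\set{0,1}^n\to[-1,1]$ vanish outside a
Hamming ball of radius $r$. Then there is a polynomial $g$ of degree at most
$C\sqrt{nr}$ with $|f-g|\le e^{-r}$ on $\set{0,1}^n$.
\end{lemma}

\begin{proof}
We may assume that the ball is centered at $0$. If $n\le400r$, take $g=f$.
Otherwise let $d=\lfloor\sqrt{n/r}/10\rfloor\ge2$, so that
$n/(400r)\le d^2\le n/(100r)$, and put $F(x)=F_d(|x|/n)$. By \eqref{eq:fejer},
we have $F(x)\ge0.99$ for $|x|\le r$ and $F(x)\le400r/|x|$ for $x\ne0$.

Let $L=10^4r$, and write $f=\sum_Sa_S\prod_{i\in S}x_i$. M\"obius inversion gives
$|a_S|\le2^{|S|}$. Let $f_L$ be the sum of the terms with $|S|\le L$. Then
$f_L(x)=f(x)$ for $|x|\le L$, while for $|x|>L$,
\[
|f_L(x)|\le2^L\sum_{j\le L}\binom{|x|}j\le\Big(\frac{2e|x|}L\Big)^L.
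\]
The polynomial $A(y)=\P(\Bin(4L,y)\ge2L)$ has degree at most $4L$. A union bound
gives $A(y)\le(4y)^{2L}$ and $1-A(y)\le(4(1-y))^{2L}$ on $[0,1]$. Put
$g(x)=f_L(x)A(F(x))$, which has degree at most $4Ld\le C\sqrt{nr}$.

For $|x|\le r$, the error is at most $25^{-2L}$. For $r<|x|\le L$, both $f$ and
$g$ vanish. For $|x|>L$, we have $f(x)=0$ and
\[
|g(x)|\le\Big(\frac{2e|x|}L\Big)^L\Big(\frac{1600r}{|x|}\Big)^{2L}
\le\Big(\frac{2e\cdot1600^2}{10^8}\Big)^L\le e^{-L}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:kernel}
Let $\tau_1,\dots,\tau_k>0$ satisfy $\sum_j\tau_j\le1$, and define $R$ by
\eqref{eq:R}. Then there is a smooth $w:[0,\infty)\to\R$ satisfying \eqref{eq:w}
with a universal constant $C$.
\end{lemma}

\begin{proof}
The real rational function $1-R$ vanishes at infinity and has all its poles in
$[-1,0)$. By partial fractions, it is the Laplace transform of the smooth real
function $w(v)$ given by the sum of the residues of $(1-R(z))e^{zv}$. Thus
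\[
w^{(r)}(v)=-\frac1{2\pi\ii}\oint_\gamma z^rR(z)e^{zv}\dd z,
\]
where $\gamma$ is the positively oriented boundary of
$\set{|z|\le2,\ \operatorname{Re}z\le0}$. Five integrations by parts give
\[
v^5w^{(r)}(v)=\frac1{2\pi\ii}\oint_\gamma(z^rR(z))^{(5)}e^{zv}\dd z.
\]
Since $|e^{zv}|\le1$ on $\gamma$, it suffices to show that $|R^{(l)}|\le C$ on
$\gamma$ for $0\le l\le5$.

For $|z|\ge\frac32$, we have $|z/(1+z)|\le3$ and
$|z-\tau_j|/|z+\tau_j|\le1+4\tau_j$, so $|R(z)|\le3^{10}e^4$. Cauchy's estimates
give the required bounds on the circular part of $\gamma$.

For $0<|y|\le2$, consider the disc $|z-\ii y|\le y^2/8$. On it,
$|\operatorname{Re}z|\le y^2/8$, $|\operatorname{Im}z|\ge\frac34|y|$,
$|z|\le\frac54|y|$ and $|1+z|\ge\frac12$. Hence
\[
\Big|\frac{z-\tau_j}{z+\tau_j}\Big|^2
=1-\frac{4\tau_j\operatorname{Re}z}{|z+\tau_j|^2}\le1+\tau_j,
\]
and so $|R(z)|\le C|y|^{10}$ on this disc. Cauchy's estimates give
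$|R^{(l)}(\ii y)|\le C|y|^{10-2l}\le C$ for $l\le5$. The point $y=0$ follows by
continuity.
\end{proof}

\end{document}
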